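# How Fast Can Exact Backpropagation Be?

Claude

*Autonomous unpublished manuscript*

# — A Tight Speed Limit for Smooth Local Learning in Wide Networks

## Abstract

Zero-divergent inference learning (Z-IL) lets a predictive coding network reproduce the weight updates of backpropagation (BP) exactly. With $L$ weight layers, however, it spends about $2L$ steps on every training pair. We ask whether another local model could remain exact while overlapping consecutive pairs. We consider networks of depth $L\ge3$ and uniform width $n$, whose activation function is smooth with nonvanishing derivative. In each step, every synaptic layer may broadcast $bn$ real numbers, given by arbitrary smooth functions of its own weights and all earlier broadcasts. For sufficiently wide networks and data that satisfy a non-orthogonality condition (automatic for the logistic sigmoid), we prove three results. (1) For $b\ge2$, reproducing $m$ consecutive BP updates on any open set of initial weights takes *exactly* $(2L-4)m+2$ steps. A width of order $bLm$ suffices for this. (2) For schemes that are also smooth in the learning rate, agreeing with BP to order $k\le m$ in that rate takes at least $(2L-4)k+2$ steps, which is attained when $b\ge2m$. (3) For fixed depth, bandwidth, and update deadline, an exact online scheme can accept pairs more often than every $2L-4$ steps only if it starts with $\Omega(n^2)$ numbers precomputed from the weights. In the setting of (1), no model saves more than three steps per pair over Z-IL with forward initialization.

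## 1 Introduction

Biologically motivated learning models have usually been related to backpropagation (BP) by approximation [2]. Song, Lukasiewicz, Xu, and Bogacz [1] showed that equality is possible. In their zero-divergent inference learning (Z-IL), a predictive coding network (PCN) makes precisely the updates of BP by local computations. Each training pair is presented for a period $T$. The prediction must first be established, and the error then crosses the network at one layer per step.

Although all neurons compute simultaneously, only one layer does useful work at any moment. One might hope to feed in the next pair early, and so gain a factor of the depth. The next pair would meet outdated weights, but these differ from the correct ones only by a matrix of low rank, which suggests that the discrepancy could be repaired. Long-range connections, richer neurons, or advance knowledge of the data might also help. Existing lower bounds concern particular algorithms, the latency of a single gradient, or restricted operations on specially constructed objectives [4–7]. They do not exclude these possibilities.

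We determine how much can be gained, in a model that permits all of them. Its restrictions are that weights are stored at their synapses, and that each synaptic layer emits $bn$ smoothly computed real numbers per step. Under the conditions on activation, data, and width stated in Sections 2 to 5, our contributions are the following.

- We find the minimum number of steps for $m$ exact updates, namely $(2L-4)m+2$. Z-IL with forward initialization uses $(2L-1)m$. The lower bound holds on every open set of initial weights and for every nonzero learning rate.
- We show that, for schemes smooth in the learning rate and with sufficient bandwidth, each further order of agreement with BP, up to order $m$, costs exactly $2L-4$ steps. Any fixed order is achievable at a cost per pair that is independent of depth when $m\ge L$.
- We show that precomputation on the weights cannot shorten the presentation time below $2L-4$, unless it stores a number of values quadratic in the width. Here, depth, bandwidth, and update deadline are fixed.

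Section 2 defines the model. Sections 3 to 5 state the results, and Sections 6 and 7 discuss earlier work and limitations. All proofs are in the supplementary material.

## 2 Preliminaries

As in [1], the output layer has index $0$ and the input layer has index $L=l_{\max}$. We assume $L\ge3$. All layers have $n$ nodes, except in Proposition 3.3. Smooth means $C^\infty$.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $\theta=(\theta^1,\dots,\theta^L)$ | initial weights |
| $\Omega$ | a nonempty open set of initial weights |
| $h$, $m$ | index and number of training pairs |
| $f$, $\alpha$ | activation function and learning rate |
| $a_h=f(s_h^{\rm in})$ | activated input of pair $h$ |
| $b$ | bandwidth, a positive integer |
| $R(m)$ | $(2L-4)m+2$ |

### 2.1 BP on a sequence of training pairs

BP processes the pairs $(s^{\rm in}_h,s^{\rm out}_h)$ one after another. *Pass* $h$ uses the current weights $\theta^l_h$, sets $y_h^L=s_h^{\rm in}$, and computes

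$$y_h^{l-1}=\theta_h^lf(y_h^l),\qquad \delta_h^0=s_h^{\rm out}-y_h^0,\qquad \delta_h^l=f'(y_h^l)\odot(\theta_h^l)^\top\delta_h^{l-1}\quad(1\le l<L).\tag{1}$$

The updates and the current weights are

$$\Delta\theta_h^l=\alpha\,\delta_h^{l-1}f(y_h^l)^\top,\qquad \theta_h^l=\theta^l+A_h^l,\qquad A_h^l=\sum_{g<h}\Delta\theta_g^l.\tag{2}$$

We use two conditions.

**N1:** $f$ is smooth, and $f'$ has no zero.

**N2:** $a_1\neq0$, and $\langle a_h,a_{h+1}\rangle\ne0$ for $1\le h<m$.

N1 holds for the logistic sigmoid, tanh, softplus, and the identity. For the logistic sigmoid, which is used in [1], N2 holds on every dataset, because $f>0$.

### 2.2 Local schemes

A *local scheme with bandwidth $b$* runs in synchronous steps. In each step, every synaptic layer $l\in\{1,\dots,L\}$ posts a message of at most $bn$ real numbers to a public *record*. The message is a smooth function of $\theta^l$ and of the record before that step. At the end, layer $l$ outputs $m$ matrices, which are smooth functions of $\theta^l$ and the final record. The scheme is *exact on $\Omega$* if these are $\Delta\theta^l_1,\dots,\Delta\theta^l_m$ for all $l$ and all $\theta\in\Omega$.

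All these functions may depend arbitrarily on $f$, $\alpha$, $\Omega$, and the entire dataset. The record represents the combined knowledge of all neurons. Thus, neurons have unlimited memory and computation, and they communicate over any distance at no cost. Synapses may keep arbitrary internal state, since that state is a function of $\theta^l$ and the record. Only a passage through a synaptic layer costs a step.

In Sections 3 and 5, a scheme may also branch, in each step, on boundedly many sign tests of smooth functions of its available information. This includes zero tests such as those in the autonomous variant Fa-Z-IL [1]. A continuous function on an open set either vanishes identically or has a constant nonzero sign on an open subset. So, after shrinking $\Omega$, all tests have fixed outcomes, and the scheme is smooth.

**Z-IL as a local scheme.** An inference step of a PCN is one step with $b=2$. Each synaptic layer posts its prediction and its weighted error feedback, which determine all new activities. If the initialization required by Z-IL (condition C1 of [1]) is obtained by a forward pass, it takes $L$ steps. Inference takes another $L-1$. Hence, Z-IL uses $2L-1$ steps per pair.

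## 3 The Minimum Time for Zero Divergence

Three steps per pair can be removed from Z-IL in the steady state. At the output, layer $1$ can perform its forward and backward products in one step. At the input, layer $L$ can post $\theta^La_h$ in advance. Finally, layer $L-1$ can finish one backward pass and start the next forward pass in one step. The following theorem shows that no other saving exists.

**Theorem 3.1.** *Assume N1, N2, $\alpha\ne0$, $b\ge2$, and $n\ge64(b+2)R(m)$. For every $\Omega$, the minimum number of steps of a local scheme with bandwidth $b$ that is exact on $\Omega$ equals*

$$R(m)=(2L-4)m+2 .$$

The proof follows the vector that BP is currently computing. Until it is posted, at least $n/2$ of its degrees of freedom are unknown to all other layers. The next layer cannot prepare for so many possible arguments without revealing a constant fraction of its weights. Its own result therefore again has $n/2$ unknown degrees of freedom. This bound does not deteriorate as the computation returns to the same matrices.

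A width condition is necessary, because all weights can be posted in $\lceil n/b\rceil$ steps. Up to a constant factor, the better of these two strategies is optimal for every $m$.

**Corollary 3.2.** *Assume N1, N2, $\alpha\ne0$, $b\ge2$, and $n\ge64(b+2)R(1)$. The minimum number of steps for exactness on $\Omega$ is $\Theta(\min\{Lm,\,n/b\})$, with absolute constants.*

Classifiers usually have few outputs. Under a nondegeneracy condition, the lower bound then weakens by only two steps per pair.

**Proposition 3.3.** *Keep the assumptions of Theorem 3.1, but let $L\ge4$, and let the output layer have at most $n/8$ nodes. Suppose that $f''(y_h^1)\odot(\theta_h^1)^\top\delta_h^0$ has no zero entry, for all $h\le m$ and $\theta\in\Omega$. Then, exactness on $\Omega$ requires at least $(2L-6)m+2$ steps.*

## 4 The Minimum Time for Small Divergence

We next relax exactness. Consider schemes whose message and output functions are jointly smooth in their arguments and in $\alpha$, near $\alpha=0$. Such a scheme has *order $k$ on $\Omega$* if, for each $\theta\in\Omega$, all its outputs are $\Delta\theta_h^l+O(\alpha^{k+1})$ as $\alpha\to0$. For example, evaluating all gradients at the initial weights has order $1$.

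**Theorem 4.1.** *Assume N1, N2, and $1\le k\le m$.*

1. *Order $k$ is achievable in $R(k)$ steps with bandwidth $2m$, and in at most $k(m+2L)$ steps with bandwidth $2$.*
2. *If $n\ge64(k+1)(b+4)R(k)$, then every scheme with bandwidth $b$ and order $k$ on some $\Omega$ takes at least $R(k)$ steps.*

Thus, in sufficiently wide networks, no smooth compensation for outdated weights gains more than one order per round trip.

Together, Theorems 3.1 and 4.1 separate approximating BP from equaling it. Let $b=2$, $m\ge L$, and $n\ge256R(m)$. Then, order $k$ costs at most $3k$ steps per pair, whereas exactness costs more than $2L-4$.

## 5 Zero Divergence with Precomputation

So far, the record starts empty. A network that has been active for a long time may already know something about its own weights, including quantities that mix different layers. We therefore allow unlimited preparation and restrict only the size of its result.

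An *online scheme* has three further integer parameters.

- **Memory $S$:** The record initially contains $\sigma(\theta)\in\mathbb R^S$. Here, $\sigma$ is any smooth function of all weights that does not depend on the data.
- **Presentation time $T\ge1$:** Pair $h$ is revealed just before step $(h-1)T+1$. Messages and outputs depend only on the pairs revealed so far.
- **Deadline $D\ge1$:** Layer $l$ must output $\Delta\theta_h^l$ by the end of step $(h-1)T+D$.

The record may grow without limit during the run.

**Theorem 5.1.** *Assume N1, $\alpha\ne0$, and $T<2L-4$. Put $R=R(\lceil D/(2L-4-T)\rceil)$, so that $R\le2LD$, and assume $n\ge256(b+2)R$. Suppose that an online scheme with bandwidth $b$ is exact on $\Omega$ for all streams whose inputs lie in a given nonempty open set $U\subseteq\mathbb R^n$. Then,*

$$S\ \ge\ \frac{n^2}{8192\,(b+2)\,L\,R}.$$

With $S=Ln^2$, the record can contain all weights, and $T=D=1$ is possible. So, for fixed $L$, $b$, and $D$, the memory needed for any $T<2L-4$ is $\Theta(n^2)$. In particular, a bounded number of traces per neuron does not suffice in wide networks.

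## 6 Related Work

One line of research relates predictive coding to BP. The approximation is due to Whittington and Bogacz [2] and the exact implementation to [1], with an extension to computation graphs in [3]. Zahid et al. [4] show that several specific variants, including Z-IL, are no faster than BP per update. Casnici et al. [5] state the propagation delay of the error in a forward-initialized PCN. Prada et al. [6] give a light-cone bound for any algorithm with bounded communication range. These results concern a single gradient, and they are compatible with a pipeline that accepts a new pair in every step. Distance gives no obstruction in our model, since every message reaches every layer.

A second line concerns the locking of updates in BP [8] and its relaxation by pipelining [9, 10]. The closest lower bound is that of Colin, Dos Santos, and Scaman [7], who show that smooth pipeline-parallel optimization incurs a factor of the depth. They construct worst-case objectives, and their algorithms stay in the span of forward evaluations and Jacobian-vector products. Our task, reproducing BP's updates, is more demanding than theirs. For this task, we treat ordinary networks near any initialization, allow arbitrary smooth messages, and obtain the exact count. The upper bounds in Theorem 4.1 use the familiar parallel fixed-point iteration (see, e.g., [11]). The new part is the matching lower bound.

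Our methods come from communication complexity. Smooth real messages and rank arguments go back to Abelson [12], and the step-by-step induction is modeled on pointer chasing [13]. Langberg et al. [14] prove a tight bound, up to constants, for one chain of matrix-vector products over $\mathbb F_2$ on a line of processors, and they note its relevance to neural networks. The idea that high entropy survives successive products appears in their proof. Here, the matrices are reused in both directions, all layers broadcast simultaneously, and precomputation may correlate the layers. To control this correlation, we use a rank analogue of Han's dual total correlation [15]. Spreading advice over many fresh instances is also a known technique (see, e.g., [16]).

## 7 Summary and Outlook

In wide networks, exact BP by smooth local schemes takes $2L-4$ steps per training pair, so Z-IL with forward initialization is optimal up to three steps per pair. Approximations of any fixed order can be faster by a factor proportional to the depth.

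The results concern real arithmetic, batch size one, and the reproduction of every update. They do not bound the time needed to learn a task well, or to match BP within a fixed numerical tolerance. A version for noisy messages remains open. So does the correct dependence on $D$ and $L$ in Theorem 5.1.

## References

[1] Y. Song, T. Lukasiewicz, Z. Xu, R. Bogacz. Can the brain do backpropagation? Exact implementation of backpropagation in predictive coding networks. NeurIPS, 2020.

[2] J. Whittington, R. Bogacz. An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. Neural Computation, 2017.

[3] T. Salvatori et al. Reverse differentiation via predictive coding. arXiv:2103.04689.

[4] U. Zahid, Q. Guo, Z. Fountas. Predictive coding as a neuromorphic alternative to backpropagation: A critical evaluation. arXiv:2304.02658.

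[5] D. Casnici, M. Lefebvre, J. Dauwels, C. Frenkel. Accelerated predictive coding networks via direct Kolen-Pollack feedback alignment. arXiv:2602.15571.

[6] B. Prada, S. Matsumoto, A. Mali. SpatialPC: Deep computation with sublinear local credit propagation. arXiv:2610.36139.

[7] I. Colin, L. Dos Santos, K. Scaman. Theoretical limits of pipeline parallel optimization and application to distributed deep learning. NeurIPS, 2019.

[8] M. Jaderberg et al. Decoupled neural interfaces using synthetic gradients. ICML, 2017.

[9] A. Petrowski, G. Dreyfus, C. Girault. Performance analysis of a pipelined backpropagation parallel algorithm. IEEE Transactions on Neural Networks, 1993.

[10] A. Kosson et al. Pipelined backpropagation at scale: Training large models without batches. arXiv:2003.11666.

[11] Y. Song, C. Meng, R. Liao, S. Ermon. Accelerating feedforward computation via parallel nonlinear equation solving. ICML, 2021.

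[12] H. Abelson. Lower bounds on information transfer in distributed computations. Journal of the ACM, 1980.

[13] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing, 1993.

[14] M. Langberg, S. Li, S. V. Mani Jayaraman, A. Rudra. Topology dependent bounds for FAQs. arXiv:2003.05575.

[15] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. Information and Control, 1978.

[16] K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.

## A Supplementary Material

### A.1 Ranks and Relays

All quantities are smooth maps on $\Omega$, and "function of" means "smooth function of". Let $H(X)$ be the rank of the differential $dX$, and let

$$H(X\mid Y)=H(X,Y)-H(Y)=\dim dX(\ker dY).$$

Each argument below involves finitely many maps. A map attains its maximal rank on an open set. We therefore shrink $\Omega$ until every tuple of these maps has constant rank, and until $\theta^1$ and $\theta^{L-1}$ are invertible.

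From the definition, extra conditioning cannot increase $H(X\mid Y)$, and $H(X\mid Y)=0$ if $X$ is a function of $Y$. Also,

$$H(X\mid Y)-H(X\mid Y,Z)=H(Z\mid Y)-H(Z\mid Y,X).\tag{3}$$

Write $\theta^{-l}$ for all initial matrices except $\theta^l$. For a record $P$, let $K_l(P)\subseteq\mathbb R^{n\times n}$ be the space of variations of $\theta^l$ alone that $dP$ annihilates. These are independent subspaces of $\ker dP$, so

$$\Phi(P):=\dim\ker dP-\sum_l\dim K_l(P)\ \ge0 .$$

This quantity measures how much the record couples different layers. It is zero for the empty record. A *posting by layer $l$* extends $P$ to $(P,M)$, where $M$ is a function of $(\theta^l,P)$.

**Lemma A.1.** *A posting of $p$ numbers by layer $l$ leaves $K_{l'}$ unchanged for $l'\ne l$, and it reduces $\dim K_l$ by at most $p$. Moreover,*

$$\Phi(P)-\Phi(P,M)=H(M\mid P)-H(M\mid P,\theta^{-l})\ \ge0.\tag{4}$$

A *relay* of length $R$ over an initial record $P_0$ consists of $R$ *hops*. In hop $j$, a layer $l_j$ makes a posting $G_j$. This produces $Q_j=(Q_{j-1},G_j)$, where $Q_0=P_0$, and a vector $u_j\in\mathbb R^n$ that is a function of $Q_j$.

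For $j\ge2$, we require $l_j\ne l_{j-1}$. We also require a choice $B_j\in\{\theta^{l_j},(\theta^{l_j})^\top\}$ and smooth maps $\psi_j,\chi_j$ such that

$$v_j=B_j^\top u_{j-1},\qquad z_j=\psi_j(u_{j-1},v_j,Q_{j-2}),\qquad w_j=B_jz_j,\qquad u_j=\chi_j(w_j,v_j,Q_{j-1}),$$

with $v_j$ and $w_j$ included in $G_j$. Two conditions must hold at all arguments that arise on $\Omega$.

**R1:** For fixed $B_j$ and $Q_{j-2}$, the map $u\mapsto\psi_j(u,B_j^\top u,Q_{j-2})$ has a differential of rank at least $3n/4$.

**R2:** $\partial\chi_j/\partial w$ is invertible.

The next lemma says that no scheme overtakes a relay, even if it receives the relay's postings for free.

**Lemma A.2.** *Let $n\ge4$. Take a relay of length $R$ over $P_0$ and a scheme whose initial record is contained in $P_0$. Let $P_j$ consist of $P_{j-1}$, the scheme's messages in step $j$, and $G_j$. Suppose that*

*(a) every $K_l(P_R)$ has codimension at most $n^2/64$;*

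*(b) $\Phi(P_0)-\Phi(P_R)\le n/16$;*

*(c) $H(u_1\mid P_0,\theta^{-l_1})\ge n/2$.*

*Then, $H(u_j\mid P_{j-1},\theta^{-l_j})\ge n/2$ for all $j\le R$. In particular, $u_R$ is not a function of $(P_{R-1},\theta^l)$ for any $l\ne l_R$.*

Both lemmas are proved in Section A.6.

### A.2 Proof of Theorem 3.1

*Proof.* ♢ *The relay.* Let $P_0$ be empty. In hop 1, layer $L$ posts $G_1=(\theta^La_h)_{h\le m}$, and $u_1=f(y_1^{L-1})$. The remaining hops have four types.

| Type | $l_j$ | $B_j$ | $u_{j-1}$ | $z_j$ | $u_j$ |
|---|---|---|---|---|---|
| forward | $l$ | $\theta^l$ | $f(y_h^l)$ | $u_{j-1}$ | $f(y_h^{l-1})$ |
| output turn | $1$ | $(\theta^1)^\top$ | $f(y_h^1)$ | $\delta_h^0$ | $\delta_h^1$ |
| backward | $l$ | $(\theta^l)^\top$ | $\delta_h^{l-1}$ | $u_{j-1}$ | $\delta_h^l$ |
| input turn | $L-1$ | $\theta^{L-1}$ | $\delta_h^{L-2}$ | $f(y_{h+1}^{L-1})$ | $f(y_{h+1}^{L-2})$ |

Each posts $G_j=(v_j,w_j)$. Hop 2 is a forward hop at layer $L-1$. Then, for each $h=1,\dots,m$, there follow:

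1. forward hops at layers $L-2,\dots,2$;
2. an output turn;
3. backward hops at layers $2,\dots,L-2$;
4. an input turn if $h<m$, or a backward hop at layer $L-1$ if $h=m$.

Items 1 and 3 are empty for $L=3$. There are $R=R(m)$ hops, consecutive layers differ, and $u_R=\delta_m^{L-1}$.

By Eqs. (1) and (2), forward hops and input turns have $u_j=f(w_j+Az_j)$. Here, $A=A_h^l$ and $A=A_{h+1}^{L-1}$, respectively. Backward hops and output turns have

$$u_j=f'(y_h^{l_j})\odot\big(w_j+(A_h^{l_j})^\top z_j\big).$$

At an output turn,

$$z_j=s_h^{\rm out}-v_j-A_h^1u_{j-1}.\tag{5}$$

At an input turn,

$$\delta_h^{L-1}=f'(y_h^{L-1})\odot\big(v_j+(A_h^{L-1})^\top u_{j-1}\big),$$

$$z_j=f\big(\theta^La_{h+1}+A_h^La_{h+1}+\alpha\langle a_h,a_{h+1}\rangle\,\delta_h^{L-1}\big).\tag{6}$$

By induction, each vector $y_h^l$ or $\delta_h^l$ is a function of $Q_j$ from the hop that computes it onward. In the formulas for $u_j$, everything other than $w_j$ and $z_j$ is a function of $Q_{j-1}$. So, R2 follows from N1.

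In Eqs. (5) and (6), the ingredients other than $u_{j-1}$ and $v_j$ are known after the preceding turn of the same type, or after hop 1 if $h=1$. Such turns are $2L-4\ge2$ hops apart. These ingredients are therefore functions of $Q_{j-2}$, as required.

The differential in R1 is the identity for forward and backward hops. It is $-\theta_h^1$ at an output turn. At an input turn, it is an invertible diagonal matrix times $(\theta_h^{L-1})^\top$, by N1, N2, and $\alpha\neq0$. Each of these current matrices differs from an invertible matrix by a matrix of rank at most $h-1\le n/4$. This proves R1.

♢ *Upper bound.* For $j\ge2$, let layer $l_j$ post $G_j$ in step $j$. Let layer $L$ post $\theta^La_h$ in step $h$, which precedes its first use in step $(2L-4)(h-1)+2$. The bandwidth is $2$. After step $R$, the record determines all vectors, and hence all updates.

♢ *Lower bound.* Suppose that an exact scheme stops within $R-1$ steps, and pad it with empty messages. Including the relay, each layer posts at most $(b+2)Rn\le n^2/64$ numbers. Lemma A.1 gives (a). Since $\Phi(P_0)=0$, (b) holds. Since $a_1\ne0$, the map $\theta^L\mapsto f(\theta^La_1)$ has rank $n$, which gives (c).

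However, N2 implies $a_m\neq0$, and

$$u_R=\frac{\Delta\theta_m^L\,a_m}{\alpha\|a_m\|^2}.$$

By exactness, this is a function of $(P_{R-1},\theta^L)$. As $l_R=L-1$, this contradicts Lemma A.2. □

### A.3 Proofs of Corollary 3.2 and Proposition 3.3

*Proof of Corollary 3.2.* The upper bound is $\min\{R(m),\lceil n/b\rceil\}$. For the lower bound, let $m'\le m$ be maximal with $64(b+2)R(m')\le n$. Applying Theorem 3.1 to the first $m'$ pairs gives a lower bound of $R(m')$. If $m'<m$, then

$$R(m')\ge R(m'+1)/2>n/(128(b+2)).\qquad\square$$

*Proof of Proposition 3.3.* Fix $\theta^1$ at a value for which the slice of $\Omega$ is nonempty. The messages of layer 1 are then functions of the record and can be omitted. Shrink the slice so that $\theta^2$ and $\theta^{L-1}$ are invertible.

Use the relay of Section A.2 on layers $2,\dots,L$, with output turns at layer 2. Its length is $(2L-6)m+2$. Only R1 at these turns needs a new check. Now $z_j=\delta_h^1$. This is a function of $y_h^1=v_j+A_h^2u_{j-1}$ and of $\theta_h^1$, and the latter is a function of $Q_{j-2}$. With $F=\operatorname{diag}f'(y_h^1)$,

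$$\frac{\partial\delta_h^1}{\partial y_h^1}=\operatorname{diag}\big(f''(y_h^1)\odot(\theta_h^1)^\top\delta_h^0\big)-F(\theta_h^1)^\top\theta_h^1F.$$

The first term is invertible, and the second has rank at most $n/8$. Composing with $\theta_h^2$ leaves rank at least $n-n/8-m\ge3n/4$. The rest of the lower bound is unchanged. □

### A.4 Proof of Theorem 4.1

*Proof.* ♢ *Upper bounds.* Perform $k$ sweeps, starting from $A_h^{l,(0)}=0$. Sweep $p$ evaluates Eq. (1) for all pairs, using the weights $\theta^l+A_h^{l,(p-1)}$ for pair $h$. It then forms the updates and their partial sums $A_h^{l,(p)}$ as in Eq. (2).

If $A_h^{l,(p-1)}=A_h^l+O(\alpha^p)$, the vectors of sweep $p$ have error $O(\alpha^p)$. The updates and their sums then have error $O(\alpha^{p+1})$. The hypothesis holds for $p=1$, so sweep $k$ has order $k$.

Within a sweep, the pairs are independent, and the matrices $A_h^{l,(p-1)}$ are determined by the preceding sweep. With bandwidth $2m$, use the schedule of Section A.2 with sweeps in place of passes. Each hop handles all $m$ pairs, and there are $R(k)$ steps.

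With bandwidth $2$, start pair $h$ in step $h$ of each sweep, and advance it by one product per step. Each layer posts at most one forward and one backward product per step. A sweep ends after $m+2L-2$ steps.

♢ *Reduction to coefficients.* Write $[\alpha^i]$ for the $i$-th Taylor coefficient at $0$. Suppose that a scheme of order $k$ stops within $R-1$ steps, where $R=R(k)$.

By the chain rule, the coefficients of orders $0,\dots,k$ of a message or output of layer $l$ are functions of $\theta^l$ and of these coefficients of earlier messages. Posting them gives a scheme with bandwidth $(k+1)b$ and the same number of steps. In it, layer $L$ obtains $[\alpha^k]\Delta\theta_k^L$, and hence $[\alpha^{k-1}]\delta_k^{L-1}$, exactly. We construct a relay that ends in this vector.

♢ *The postings.* Consider passes $h\le k$ and orders $i\le k-1$. For a vector $x_h$ of pass $h$, define the *stage* of $[\alpha^i]x_h$ as $\min\{h,i+1\}$.

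Every $A_h^l$ carries a factor $\alpha$. Hence, a coefficient of order $i$ in pass $h$ depends only on coefficients of order at most $i$ that occur earlier in that pass, and on coefficients of order at most $i-1$ from earlier passes. The former have no higher stage, and the latter have a strictly lower stage.

Take the relay of Section A.2 for $k$ pairs, and keep $G_1$. Whenever a later hop posts a product $\theta^lf(y_g^l)$ or $(\theta^l)^\top\delta_g^{l-1}$ of pass $g$, post instead all stage-$g$ coefficients of the corresponding products of passes $1,\dots,k$. There are at most $2k-1$ of them.

By the dependencies just described, these are valid postings. A stage-$g$ coefficient becomes known in the hop where the corresponding vector of pass $g$ became known before.

♢ *The relay conditions.* Put $\widehat x_h=[\alpha^{h-1}]x_h$. Replace every $u_j$ and $z_j$ by its hatted version, and keep $B_j$. The resulting $w_j$, and $v_j$ in the turns, are among the posted coefficients. In the other hops, add $v_j$ to the posting. Every hop then posts at most $4k$ vectors.

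Pass 1 does not depend on $\alpha$, so its formulas are unchanged. For $h\ge2$, let $F_h^l=\operatorname{diag}f'([\alpha^0]y_h^l)$. Taking coefficients in Eq. (1) gives

$$\widehat{f(y_h^{l-1})}=F_h^{l-1}\theta^l\,\widehat{f(y_h^l)}+\cdots,\qquad \widehat\delta_h^0=-\theta^1\,\widehat{f(y_h^1)}+\cdots,\qquad \widehat\delta_h^l=F_h^l(\theta^l)^\top\widehat\delta_h^{l-1}+\cdots.\tag{7}$$

The omitted terms involve only coefficients of stage below $h$ and, in the last formula, $\widehat y_h^l$.

For each formula that defines $u_j$, these terms and the diagonal factor are known before hop $j$. This is immediate for the hops after the input turn that starts pass $h$. For that turn itself, they involve only coefficients of $y^{L-1}$, $y^{L-2}$, and $\delta^{L-2}$ of stage below $h$, which are known by the preceding hop. Thus, $\partial\chi_j/\partial w$ is an invertible diagonal matrix, and R2 holds.

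At an output turn, the omitted terms in $z_j=\widehat\delta_h^0$ involve only lower-stage coefficients of $y^1$ and $\delta^0$. These are known after the preceding output turn. So, $z_j=-v_j$ plus a function of $Q_{j-2}$.

At an input turn, we use

$$y_{h+1}^{L-1}=\theta^La_{h+1}+\alpha\sum_{g\le h}\langle a_g,a_{h+1}\rangle\,\delta_g^{L-1}.$$

Among the coefficients of $\delta^{L-1}$ that enter $z_j=[\alpha^h]f(y_{h+1}^{L-1})$, only $\widehat\delta_h^{L-1}$ has stage $h$. All others have lower stage. With Eq. (7), or with Eq. (1) if $h=1$, we obtain

$$z_j=\langle a_h,a_{h+1}\rangle\,f'(\theta^La_{h+1})\odot f'(\theta^La_h)\odot v_j+\cdots.$$

The omitted terms vanish for $h=1$. Otherwise, they are known after the preceding input turn, which in particular provides $\widehat y_h^{L-1}$. They are therefore functions of $Q_{j-2}$. In both kinds of turn, the differential in R1 is invertible, because $\theta^1$ and $\theta^{L-1}$ are.

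♢ *Conclusion.* Each layer posts at most $((k+1)b+4k)Rn\le n^2/64$ numbers. So, (a) holds, and (b) and (c) hold as in Section A.2. By Lemma A.2, $u_R=[\alpha^{k-1}]\delta_k^{L-1}$ is not a function of $(P_{R-1},\theta^L)$. This is a contradiction. □

### A.5 Proof of Theorem 5.1

*Proof.* Suppose that $S<n^2/(8192(b+2)LR)$. Put

$$m=\left\lceil\frac D{2L-4-T}\right\rceil,\qquad m'=\left\lceil\frac RT\right\rceil,\qquad N=\left\lfloor\frac n{256(b+2)R}\right\rfloor\ge\frac n{512(b+2)R}.$$

Then, $m\le m'\le R$ and $R\le m'T\le2R$. Also, $(m-1)T+D\le R-1$.

We construct a stream of $N$ blocks, each with $m'$ pairs. The targets are fixed arbitrarily. All pairs in a block have the same input, chosen below. We show that every block decreases $\Phi$ by more than $n/16$.

♢ *The enlarged record.* Alongside the first $R$ steps of a block, run the relay of Section A.2 for its first $m$ pairs. At the end of the block, let the layers also post all forward and backward products of its $m'$ passes, in their order of computation. All earlier BP vectors and updates are then functions of the record at the start of each block.

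Per block, a layer posts at most $2bRn$ numbers for the scheme, $2Rn$ for the relay, and $2Rn$ at the end. By Lemma A.1, every $K_l$ always has codimension at most

$$S+2(b+2)RnN\ \le\ \frac{n^2}{128}+\frac{n^2}{128}=\frac{n^2}{64}.\tag{8}$$

♢ *Choosing the input.* Let $P_0$ be the enlarged record at the start of a block. It does not depend on the block's input, because the scheme is online. Fix $\theta^*\in\Omega$, and let $K=K_L(P_0)$ at $\theta^*$.

By N1, $f(U)$ is open, so it contains a basis $e_1,\dots,e_n$ of $\mathbb R^n$. The map $X\mapsto(Xe_i)_{i\le n}$ is injective. Hence,

$$\sum_i\dim(Ke_i)\ge\dim K\ge63n^2/64 .$$

Choose an input whose activation $a$ is one of the $e_i$ and satisfies $\dim(Ka)\ge n/2$.

In this block, $u_1=f(\theta^La+Aa)$, where $A$ is a function of $P_0$. So, (c) holds at $\theta^*$. Since $(P_0,\theta^{-L})$ has constant rank, and rank is lower semicontinuous, (c) holds on a neighborhood of $\theta^*$. Shrink $\Omega$ within this neighborhood until all ranks for the block are constant. This does not change any earlier rank.

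♢ *The cost of a block.* N2 holds within the block, as $a\ne0$. The matrices $A_h^l$ now include the updates from earlier blocks. Those updates are functions of $P_0$, and $A_h^l$ has rank at most $Nm'\le n/4$. The verification of the relay in Section A.2 therefore applies.

The $m$-th update of the block is due within its first $R-1$ steps. By exactness, $u_R$ is a function of $(P_{R-1},\theta^L)$. Condition (a) holds by Eq. (8), and (c) holds by construction. By Lemma A.2, (b) must fail. Thus, the block decreases $\Phi$ by more than $n/16$.

♢ *Conclusion.* Initially, each $K_l(\sigma)$ has codimension at most $S$. So,

$$\Phi(\sigma)\le Ln^2-L(n^2-S)=LS<Nn/16 .$$

Since $\Phi$ never increases and is nonnegative, $N$ such decreases are impossible. □

### A.6 Proofs of Lemmas A.1 and A.2

*Proof of Lemma A.1.* A variation in $K_{l'}(P)$, with $l'\ne l$, changes neither $\theta^l$ nor $P$ to first order. So, $dM$ annihilates it, and $K_{l'}$ is unchanged. The dimension of $K_l$ drops by $H(M\mid P,\theta^{-l})\le p$. The dimension of $\ker dP$ drops by $H(M\mid P)$. Subtracting gives Eq. (4), which is nonnegative because conditioning cannot increase rank. □

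*Proof of Lemma A.2.* Put $r=\lfloor n/4\rfloor\ge n/8$, $C=n^2/64$, and $\lambda=n/16$. Every record used below lies on a sequence of postings from $P_0$ to $P_R$. By Lemma A.1, (a), and (b), its spaces $K_l$ have codimension at most $C$, and no posting on the sequence decreases $\Phi$ by more than $\lambda$.

We use induction on $j$. The base case is (c). Assume the claim for some $j<R$. Write $l=l_j$, $l'=l_{j+1}$, and $u=u_j$, and let $B,v,z,w$ belong to hop $j+1$.

Let $P$ consist of $P_{j-1}$ and the step-$j$ messages of all layers other than $l$. These messages are functions of $(P_{j-1},\theta^{-l})$, so

$$H(u\mid P,\theta^{-l})\ge n/2.\tag{9}$$

Also, $P_j=(P,M)$ for a posting $M$ by layer $l$.

♢ *One space of variations for many arguments.* Fix $\theta^*\in\Omega$. The level set of $P$ through $\theta^*$ is a manifold, on which $B$ has constant rank. By the constant rank theorem, $B$ maps some neighborhood $\mathcal M$ of $\theta^*$ in this manifold submersively onto a submanifold. Consequently,

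$$V=dB(\ker dP)$$

is the same subspace at all points of $\mathcal M$ where $B=B(\theta^*)$. It contains $K_{l'}(P)$, transposed if $B$ is a transpose. So, its codimension is at most $C$.

Let $\mathcal N\subseteq\mathcal M$ be the submanifold on which $\theta^{-l}$ has its value at $\theta^*$. On $\mathcal N$, both $B$ and $Q_{j-1}$ are constant. By Eq. (9), $u$ has rank at least $n/2$ everywhere on $\mathcal N$. By R1, $z$ has rank at least $n/4\ge r$ there.

A map of rank at least $r$ cannot send a nonempty open set into a subspace of dimension below $r$. The preimage in $\mathcal N$ of such a subspace, under $u$ or $z$, is thus closed and nowhere dense. We can therefore choose $r$ points of $\mathcal N$, one after another, such that the values $u^{(1)},\dots,u^{(r)}$ are linearly independent, and so are $z^{(1)},\dots,z^{(r)}$.

♢ *Some argument leaves the products undetermined.* Define

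$$\Lambda_i(X)=\big(X^\top u^{(i)},\,Xz^{(i)}\big).$$

The common kernel of $\Lambda_1,\dots,\Lambda_r$ consists of the matrices that vanish on one $r$-dimensional space and whose image is orthogonal to another. Its dimension is $(n-r)^2$. So, the stacked map has rank at least $2nr-r^2-C$ on $V$. Its rank is at most the sum of the individual ranks. For some $i$, therefore,

$$\operatorname{rank}(\Lambda_i|_V)\ge2n-r-C/r.\tag{10}$$

We now work at the $i$-th chosen point. Since all conditional ranks are constant, the bounds obtained there hold throughout $\Omega$.

♢ *The posting $M$ removes few variations.* Let $V'=dB(\ker dP_j)\subseteq V$. By Eqs. (3) and (4), and because $l'\ne l$,

$$\dim V-\dim V'=H(M\mid P)-H(M\mid P,\theta^{l'})\le H(M\mid P)-H(M\mid P,\theta^{-l})\le\lambda.\tag{11}$$

Take a direction in $\ker dP_j$, and let $X$ be its image under $dB$. Along it, $du=0$, and so $dv=X^\top u$. If also $dv=0$, then $dz=0$ and $dw=Xz$. By Eqs. (10) and (11),

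$$H(w\mid P_j,v)=\dim\{Xz: X\in V',\ X^\top u=0\}\ \ge\ \operatorname{rank}(\Lambda_i|_{V'})-n\ \ge\ n-r-C/r-\lambda .$$

♢ *The other layers know little about the result.* The vector $w$ is a posting by layer $l'$ on the record $(P_j,v)$. By Eq. (4), conditioning also on $\theta^{-l'}$ reduces the last rank by at most $\lambda$. Finally, on $\ker d(P_j,v)$, we have $du_{j+1}=(\partial\chi_{j+1}/\partial w)\,dw$. By R2,

$$H(u_{j+1}\mid P_j,\theta^{-l'})\ \ge\ H(w\mid P_j,v,\theta^{-l'})\ \ge\ n-r-\frac Cr-2\lambda\ \ge\ n-\frac n4-\frac n8-\frac n8=\frac n2 .$$

This completes the induction. If $u_R$ were a function of $(P_{R-1},\theta^l)$ for some $l\ne l_R$, then $H(u_R\mid P_{R-1},\theta^{-l_R})$ would be zero. □
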